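# Where geometric convergence of the EM algorithm ends: lower bounds for mixtures of regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population-to-sample analyses show that the EM algorithm approaches a small ball around the true parameter at a geometric rate. We ask whether it then continues geometrically to a fixed point. We study the symmetric mixture of two regressions with Gaussian design, known noise level and any fixed signal-to-noise ratio. Let $J\in(0,1)$ be the Fisher information orthogonal to the signal, let $n/d$ lie between a large constant and $(\log d)/J$, and put $\delta_*=\exp(-Jn/(4d))$. For each $\varepsilon>0$, the following statements hold with probability at least $1-e^{-cn/d}$, for EM and for first-order EM with unit step. From anywhere in the ball where the population operator contracts, the iterates approach the maximum likelihood estimate geometrically down to distance $\delta_*^{1-\varepsilon}$. This exponent is sharp. Started at the true parameter, the $t$th iterate is at distance at least $\delta_*^{1+\varepsilon}/t$ from every fixed point, for all $1\le t\le\exp(Jn/(16d))$. Hence no geometric rate holds uniformly over $n\ge c_1d$, for any $c_1$. The likelihood also has at least $\exp(n\delta_*^{2+\varepsilon})$ local maxima near the truth, which is exponential in $d$ at every large fixed ratio $n/d$.

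## 1. Introduction

Two kinds of geometric convergence are associated with the EM algorithm. The classical kind [5] concerns a fixed data set: close enough to a nondegenerate local maximum, the distance to it decays geometrically. The second kind is due to Balakrishnan, Wainwright and Yu [1]. If the population operator contracts on a ball around the true parameter $\theta^*$, and the sample operator is close to it, then the iterates reach the statistical precision at a dimension-free geometric rate.

It is natural to expect the two to combine into a dimension-free geometric rate toward a fixed point, ideally the maximum likelihood estimate (MLE). The introduction of [1] describes its guarantees as geometric convergence to a good fixed point. Its Figure 7 shows the optimization error for a mixture of regressions decaying geometrically when $d=10$ and $n=1000$. Its theorems, however, bound only the distance to $\theta^*$.

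Later work on this model enlarged the region of convergence [8, 10], treated all signal-to-noise ratios without sample splitting [9], and gave sharp predictions for related iterations with fresh samples [4]. These results also stop at the statistical precision. For the symmetric Gaussian mixture, Wu and Zhou [18] prove convergence to the MLE under a separation condition. The slow convergence found in [6] comes from a singular Fisher information and is already present at the population level.

We show that the stronger guarantee fails for mixtures of regressions, even though the Fisher information is well conditioned and the population operator contracts. Our results hold at fixed signal-to-noise ratio, with $n/d$ between a large constant and $(\log d)/J$.

- **The accuracy at which the geometric phase ends.** The phase lasts down to $\delta_*=\exp(-Jn/(4d))$, up to an arbitrarily small change in the exponent. This is far below the statistical precision $\sqrt{d/n}$.
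- **A power-law lower bound.** Past that accuracy, and for a time exponential in $n/d$, the iterates started at $\theta^*$ approach the set of fixed points no faster than $1/t$. As the stopping tolerance crosses $\delta_*$, the iteration count jumps from $O(n/d)$ to $\exp(\Theta(n/d))$.
- **Exponentially many local maxima at large fixed $n/d$.** Under technical conditions, empirical landscapes match population ones when $n\ge Cd\log d$ [14]. Montanari and Saeed [15] give conditions under which a large constant ratio $n/d$ excludes exponentially many local optima. They assume a loss with bounded second derivative. The mixture of regressions violates that assumption, and we show that it also violates the conclusion. Unlike Kac–Rice computations of expected counts [13, 15], ours bounds the count itself.

The closest earlier mechanism is that of Liu, Wang and Wu [11], who show that one extreme observation destroys local convexity in phase retrieval when $n=o(d\log d)$. A convergence lower bound at constant $n/d$ requires following a positive fraction of the observations over a long time. For this we use leave-one-out comparisons in the style of [7, 12], and the slow passage near a saddle-node bifurcation, which is classical in dynamical systems [16]. Our count of local maxima estimates the size of a set by optimizing a random linear function over it, an idea found in [2].

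*Roadmap.* Section 2 sets up the model and explains the mechanism. Section 3 states the results and Section 4 proves them. Section 5 discusses their limits. The Appendix proves a routine concentration lemma.

## 2. Background and intuition

### 2.1. The model and the algorithms

We observe $n$ independent pairs
$$y_i=z_i\langle x_i,\theta^*\rangle+v_i,$$
where $x_i\sim\mathcal N(0,I_d)$, $v_i\sim\mathcal N(0,1)$ and the hidden uniform sign $z_i$ are independent. The signal-to-noise ratio $\eta=\|\theta^*\|>0$ is fixed. Norms are Euclidean or operator norms unless stated otherwise. Write $\alpha=n/d$, and let $\mathbb B(r)$ be the closed ball of radius $r$ around $\theta^*$.

Up to a constant, the log-likelihood is
$$\ell_n(\theta)=\frac1n\sum_{i=1}^n\Big\{\log\cosh(y_i\langle x_i,\theta\rangle)-\tfrac12\langle x_i,\theta\rangle^2\Big\}.$$
Let $\widehat\theta$ be a global maximizer with $\langle\widehat\theta,\theta^*\rangle\ge0$. Put $m_i(s)=y_i\tanh(y_is)$ and $\widehat\Sigma=n^{-1}\sum_ix_ix_i^T$. Both algorithms have the form $\theta^{t+1}=M_n(\theta^t)$, where
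$$M_n(\theta)=\theta+\widehat W\,\nabla\ell_n(\theta),\qquad \nabla\ell_n(\theta)=\frac1n\sum_i\big(m_i(\langle x_i,\theta\rangle)-\langle x_i,\theta\rangle\big)x_i .$$
Here $\widehat W=\widehat\Sigma^{-1}$ for EM, and $\widehat W=I$ for first-order EM with the unit step used in [1]. Every iteration uses the full sample. Let $\mathcal F$ be the set of fixed points, that is, the stationary points of $\ell_n$.

### 2.2. The population level

Let $\ell=\mathbb E\ell_n$. Both algorithms have population operator $M(\theta)=\theta+\nabla\ell(\theta)$. With $a_i=\langle x_i,\theta^*\rangle$, define
$$J=1-\mathbb E\,m_1'(a_1)=\mathbb E\big(m_1(a_1)-a_1\big)^2 .$$
The second equality is the information identity. For $Z\sim\mathcal N(0,1)$, a change of measure gives
$$\mathbb E[m_1'(a_1)\mid a_1=a]=e^{-a^2/2}\,\mathbb E[Z^2\operatorname{sech}(aZ)],$$
which decreases from $1$ to $0$ in $|a|$. Thus $0<J<1$, and $J\to1$ as $\eta\to\infty$.

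Let $\mathcal I=-\nabla^2\ell(\theta^*)$, and let $\Pi$ project onto the orthogonal complement of $\theta^*$. The matrix $I-\mathcal I=\mathbb E[m_1'(a_1)x_1x_1^T]$ has eigenvalue $1-J$ on the range of $\Pi$. By Chebyshev's association inequality, its remaining eigenvalue lies in $(0,1-J]$.

We may therefore fix $R\in(0,\eta/2]$ and $\kappa_0<1$ such that
$$\|M(\theta)-\theta^*\|\le\kappa_0\|\theta-\theta^*\|\qquad\text{on }\mathbb B(R).\tag{2.1}$$
They can be chosen independently of $d$, since $\ell$ depends only on $\langle\theta,\theta^*\rangle$ and $\|\Pi\theta\|$. For large $\eta$, Corollary 2 of [1] allows $R=\eta/32$ and $\kappa_0=1/2$.

### 2.3. Observations that confirm their own labels

This subsection is heuristic and is not used in the proofs. At a fixed point, the quantity $u=y_i\langle x_i,\theta\rangle$ approximately solves
$$u=b+\beta\tanh u,\qquad\beta=y_i^2/(J\alpha).$$
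The term $b$ comes from the other observations. The last term is the influence of observation $i$ on its own fit.

If $\beta>1$ and $b$ is small, there are two stable solutions, so either label confirms itself. This requires $v_i^2\gtrsim J\alpha$, which holds for about $n\delta_*^2$ observations. Changing one such label moves $\theta$ by about $n^{-1/2}$, and these moves are nearly orthogonal. Together they span a distance of about $\delta_*$.

One of the two solutions disappears at a critical value of $b$. If $b$ is a distance $\zeta$ beyond that value, the iteration lingers near the vanished solution for about $\zeta^{-1/2}$ steps. At time $t$, about $n\delta_*^2/t^2$ observations therefore still carry a label that no fixed point supports. This gives the distance $\delta_*/t$.

## 3. Main results

Fix $\varepsilon\in(0,1)$ and recall that $\delta_*=e^{-J\alpha/4}$. All results apply to both algorithms and assume
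$$\alpha\ge\alpha_0\qquad\text{and}\qquad d\ge e^{J\alpha}.\tag{3.1}$$
This covers every large fixed ratio $n/d$ once $d$ is large. The constants $\alpha_0,c,C>0$ and $\kappa<1$ depend only on $(\eta,R,\kappa_0,\varepsilon)$.

### 3.1. The geometric phase and its end

**Theorem 1.** *Under (3.1), with probability at least $1-e^{-c\alpha}$, for every $\theta^0\in\mathbb B(R)$ and every $t\ge0$,*
$$\|\theta^t-\widehat\theta\|\le C\kappa^t+\delta_*^{1-\varepsilon}.$$

Our main result shows that the last term cannot be improved, even from the ideal initialization and even if any fixed point is accepted as the target.

**Theorem 2.** *Under (3.1), with probability at least $1-e^{-c\alpha}$, the iterates started at $\theta^0=\theta^*$ satisfy*
$$\operatorname{dist}(\theta^t,\mathcal F)\ge\frac{\delta_*^{1+\varepsilon}}{t}\qquad\text{and}\qquad\|\theta^{t+1}-\theta^t\|\ge\frac{\delta_*^{1+\varepsilon}}{t^3}$$
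*for all integers $1\le t\le\delta_*^{-1/4}$.*

Let $t(\delta)=\min\{t\ge1:\|\theta^{t+1}-\theta^t\|\le\delta\}$ be the usual stopping time.

**Corollary 1.** *Fix $s\in(0,1)$, take $\varepsilon=s/8$ and $\theta^0=\theta^*$. Under (3.1), with probability at least $1-e^{-c\alpha}$,*
$$t(\delta_*^{1-s})\le C\alpha\qquad\text{whereas}\qquad\delta_*^{-s/4}\le t(\delta_*^{1+s})\le\delta_*^{-3s}.$$

**Remarks.**

- Given a large $t$, take $\alpha=\lceil16J^{-1}\log t\rceil$ and $\varepsilon=1/8$. For all large $d$, Theorem 2 gives $\operatorname{dist}(\theta^t,\mathcal F)\ge t^{-6}$ with probability at least $1-t^{-c}$. No bound of the form $C'\rho^t$ with $\rho<1$ can therefore hold with high probability for all $n\ge c_1d$.
- If such a bound holds at one large ratio $\alpha$, uniformly in $d$, then $\log(1/\rho)\le(\log C'+\alpha)/\lfloor e^{J\alpha/16}\rfloor$. For a given $C'$, more data per dimension force the rate closer to one.
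- For $n=\lfloor J^{-1}d\log d\rfloor$, reaching step length $d^{-1/2}$ from $\theta^*$ takes at least order $d^{1/16}$ iterations, with probability tending to one.

### 3.2. The set of fixed points

**Theorem 3.** *Under (3.1), with probability at least $1-e^{-c\alpha}$, the function $\ell_n$ has at least $\exp(n\delta_*^{2+\varepsilon})$ local maxima in $\mathbb B(R)$ whose distance from $\widehat\theta$ is at least $\delta_*^{1+\varepsilon}$.*

**Remark.** Each of these maxima is a fixed point. By Theorem 1, the largest distance from the MLE to a fixed point in $\mathbb B(R)$ lies between $\delta_*^{1+\varepsilon}$ and $\delta_*^{1-\varepsilon}$. For worst-case initializations, the last term in Theorem 1 thus persists for all time.

## 4. Proofs

### 4.1. Conventions and preliminary estimates

We may assume $\varepsilon\le1/100$ and prove the theorems with $\varepsilon$ replaced by a fixed multiple of itself. Put
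$$q=\delta_*^2=e^{-J\alpha/2},\qquad p=q^{1-4\varepsilon}.$$
By (3.1), $q^{-2}\le n\le J^{-1}d\log d$.

Call an event *likely* if it has probability at least $1-e^{-c\alpha}$ once $\alpha_0$ is large. Failure probabilities such as $C/n$ and $ne^{-cd}$ qualify. We write $Y=o(a)$ if $|Y|\le\gamma a$ is likely for every fixed $\gamma>0$. Only finitely many tolerances $\gamma$ are needed in the end.

Since $\ell_n$ is even in each $y_i$, we multiply $y_i$ by $z_i$ and assume $y_i=a_i+v_i$. For $S\subseteq[n]$, let $X_S$ have rows $x_i^T$, $i\in S$, and let $y_S=(y_i)_{i\in S}$. Write $X=X_{[n]}$.

We use the following standard facts [3, 17].

- **(F1)** Let $\mathbf Z$ be a $k\times m$ standard Gaussian matrix. For fixed $D$, we have $\|D\mathbf Z\|\le\|D\|_F+\|D\|(\sqrt m+s)$ with probability at least $1-e^{-s^2/2}$. If $k\le m$, all singular values of $\mathbf Z$ are within $\sqrt k+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$.
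- **(F2)** (Hanson–Wright) For a standard Gaussian vector $g$, $\mathbb P(|g^TQg-\operatorname{tr}Q|>s)\le2\exp(-c\min\{s^2/\|Q\|_F^2,\,s/\|Q\|\})$.
- **(F3)** (Isoperimetry) The $h$-neighborhood of a set of Gaussian measure at least $1/2$ has measure at least $\mathbb P(Z\le h)$.
- **(F4)** (Efron–Stein) If $Y$ is a function of independent variables and $Y_i$ does not depend on the $i$th, then $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$.

**Lemma 1.** *For every $\gamma>0$ there are $L<\infty$ and $r\in(0,R]$ such that the following are likely.*

*(a) $\|\widehat\Sigma-I\|\le\gamma$, and $\|X_S\|^2\le C_0(d+|S|\log(en/|S|))$ for all nonempty $S$, with $C_0$ universal.*

*(b) $|\ell_n-\ell|+\|\nabla\ell_n-\nabla\ell\|\le\gamma$ on $\{\|\theta\|\le4(1+\eta)\}$, and $\|\widehat\theta-\theta^*\|\le\gamma$.*

*(c) For all $\theta\in\mathbb B(r)$,*
$$\Big\|\frac1n\sum_{|y_j|\le L}m_j'(\langle x_j,\theta\rangle)x_jx_j^T-(I-\mathcal I)\Big\|\le\gamma.$$

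*(d) $n^{-1}\sum_{|y_j|>L}y_j^2\le\gamma$, and for any given deterministic $b$,*
$$\Big\|\frac1n\sum_{L<|y_j|\le b}y_j^2x_jx_j^T\Big\|^{1/2}\le\gamma+(1+\gamma)\frac b{\sqrt\alpha}.$$

In particular, $\max_j\|x_j\|^2\le Cd$. The proof is in the Appendix.

### 4.2. A contractive reference operator

We remove the observations with very large noise and pin the labels of those with very large response. Define
$$T=\{i:v_i^2>(1-3\varepsilon)J\alpha\},\qquad B=[n]\setminus T,\qquad H=\{j\in B:y_j^2>(1-\varepsilon)J\alpha\}.$$
For $j\in H$ we have $|v_j|\le(1-\varepsilon)|y_j|$, so
$$\operatorname{sign}(y_j)\,a_j\ge\varepsilon|y_j|.\tag{4.1}$$

Let $\varphi(s)$ equal $1$ for $s\le0$, $1+s^2/4$ on $[0,2]$, and $s$ for $s\ge2$. Set
$$\widetilde m_j(s)=y_j\tanh\big(|y_j|\,\varphi(\operatorname{sign}(y_j)s)\big)\quad(j\in H),\qquad\widetilde m_j=m_j\quad(j\in B\setminus H).$$
For $j\in H$, the functions $\widetilde m_j$ and $m_j$ agree where $\operatorname{sign}(y_j)s\ge2$, and $0\le\widetilde m_j'\le y_j^2\operatorname{sech}^2y_j=o(1)$. For all $j\in B$,
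$$|\widetilde m_j|\le|y_j|,\qquad0\le\widetilde m_j'\le\min(y_j^2,\alpha),\qquad\operatorname{Lip}(\widetilde m_j')\le C\min(1+|y_j|^3,\alpha^{3/2}).\tag{4.2}$$

For $S\subseteq B$, let $\Sigma_S=X_S^TX_S/n$. Let $W_S=\Sigma_S^{-1}$ for EM and $W_S=I$ for first-order EM. Define
$$G_S(\theta)=\theta+\frac1nW_S\sum_{j\in S}\big(\widetilde m_j(\langle x_j,\theta\rangle)-\langle x_j,\theta\rangle\big)x_j.$$
Write $G=G_B$ and $W=W_B$. The reference iterates are $\bar\theta^0=\theta^*$ and $\bar\theta^{k+1}=G(\bar\theta^k)$.

Let $\mathcal G$ be generated by all the $v_i$ and by $X_B$. Given $\mathcal G$, the matrix $X_T$ is standard Gaussian. Properties of $G$, $W$ and $X_B$ are $\mathcal G$-measurable, so we may assume the likely ones when conditioning on $\mathcal G$.

Put $\kappa_1=1-\varepsilon J/2$ and $\kappa=(1+\kappa_1)/2$.

**Lemma 2.** *There is a constant $r\in(0,R]$ such that the following are likely.*

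*(a) The Jacobian satisfies $\|DG\|\le\kappa_1$ on $\mathbb B(r)$. The reference iterates have a limit $\bar\theta^\infty$, and $\Delta_k=\bar\theta^k-\bar\theta^\infty$ satisfies $\|\Delta_k\|\le C\kappa_1^k\alpha^{-1/2}$.*

*(b) $\|\Pi\bar\theta^\infty\|^2=(1+o(1))/(J\alpha)$. The vectors $\omega_k=\Delta_k-(1-J)^k\Delta_0$ satisfy $\sum_k\kappa^{-k}\|\omega_k\|=o(\alpha^{-1/2})$.*

*(c) The sets $U_k=\{j\in H:|\langle x_j,\bar\theta^k-\theta^*\rangle|>\varepsilon|y_j|/4\}$ satisfy $\|y_{U_k}\|^2\le nq^2$ for all $k\le1/q$ and for $k=\infty$.*

*(d) Each of $|T|$, $\|y_T\|^2$ and $\sup_k\|X_T\bar\theta^k\|^2$ is at most $np$.*

*Proof.* (a) We have $\mathbb P(i\in T)\le2q^{1-3\varepsilon}$ and $\mathbb P(i\in H)\le2e^{-c\alpha}$. Markov's inequality and Lemma 1(a) give
$$\|X_T\|^2+\|X_H\|^2=o(n).\tag{4.3}$$
Hence $\Sigma_S$ and $W_S$ are $I+o(1)$, uniformly over $S=B$ and $S=B\setminus\{j\}$. For these sets,
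$$DG_S=I-W_S\Sigma_S+W_SN_S,\qquad N_S(\theta)=\frac1n\sum_{j\in S}\widetilde m_j'(\langle x_j,\theta\rangle)x_jx_j^T.$$
Split $N_S$ into the terms with $|y_j|\le L$, those in $H$, and the rest. On $\mathbb B(r)$, Lemma 1(c,d) gives
$$\|N_S\|\le1-J+\gamma+o(1)+\big(\gamma+(1+\gamma)\sqrt{(1-\varepsilon)J}\big)^2.$$
Fix $\gamma$, and with it $r$, so small that $\|DG_S\|\le\kappa_1$.

By (4.1), $G(\theta^*)-\theta^*=W\xi$, where $\xi=n^{-1}\sum_{j\in B}(m_j(a_j)-a_j)x_j$. Given all $(a_j,v_j)$, the vector $\Pi\xi$ is centered Gaussian with covariance $(J+o(1))\Pi/n$. The sum defining $\langle\xi,\theta^*\rangle$ would have mean zero if it ran over $[n]$. Its mean is therefore $O(\sqrt p)$, and its variance is $O(1/n)$. Thus
$$\|\Pi\xi\|^2=(J+o(1))/\alpha,\qquad\langle\xi,\theta^*\rangle=o(\alpha^{-1/2}).\tag{4.4}$$
It follows that $G$ maps $\mathbb B(r)$ into itself, and the contraction principle gives (a).

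Removing one observation changes $\xi$ by at most $C\sqrt n\sqrt d/n=C\alpha^{-1/2}$. So the iterates $\bar\theta^{k,j}$ of $G_{B\setminus\{j\}}$ from $\theta^*$ also stay in $\mathbb B(C\alpha^{-1/2})$.

(b) In $G(\bar\theta^k)-G(\bar\theta^\infty)$, split the observations at $|y_j|=L$ and $|y_j|=\alpha^{1/4}$. For the first two groups, apply Lemma 1(c,d) with arbitrarily small $\gamma$, together with (4.3). The last group contributes at most $C(n^{-1}\sum_{|y_j|>\alpha^{1/4}}y_j^2)^{1/2}$, which is $o(\alpha^{-1/2})$. Hence, uniformly in $k$,
$$\Delta_{k+1}=(I-\mathcal I)\Delta_k+o(\alpha^{-1/2}).$$
Since $\Delta_1-\Delta_0=W\xi$, (4.4) yields $\Delta_0=-\Pi\xi/J+o(\alpha^{-1/2})$. This proves the first claim. Iterating the display gives $\sqrt\alpha\|\omega_k\|\le\min\{o(1),C\kappa_1^k\}$, which proves the second.

(c) For $j\in B$,
$$G(\theta)-G_{B\setminus\{j\}}(\theta)=n^{-1}Wx_j\big(\widetilde m_j(\langle x_j,\theta\rangle)-\langle x_j,\theta'\rangle\big),$$
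where $\theta'=G_{B\setminus\{j\}}(\theta)$ for EM and $\theta'=\theta$ for first-order EM. Apply this at $\theta=\bar\theta^{l,j}$ and use the contraction of $G$. For $j\in H$ we have $|a_j|\le2|y_j|$, so
$$|\langle x_j,\bar\theta^k-\theta^*\rangle|\le\frac{C|y_j|}\alpha+C\sum_{l\le k}\kappa_1^{k-l}\,|\langle x_j,\bar\theta^{l,j}-\theta^*\rangle|.$$
The vectors $\bar\theta^{l,j}$ are independent of $x_j$. When they lie in $\mathbb B(C\alpha^{-1/2})$, the last sum has conditional sub-Gaussian norm at most $C\alpha^{-1/2}$. Membership in $U_k$ forces it to exceed $c\sqrt\alpha$, which has probability at most $2e^{-c\alpha^2}$.

By Cauchy–Schwarz, the expectation of $\|y_{U_k}\|^2$ on the likely event from (a) is at most $Cne^{-c\alpha^2}$. Fatou's lemma extends this to $k=\infty$. Markov's inequality and a union bound give (c).

(d) The reference path has bounded length. Conditioning on $\mathcal G$ and summing its increments gives $\mathbb E[\sup_k\|X_T\bar\theta^k\|^2\mid\mathcal G]\le C|T|$. Also $\mathbb E|T|+\mathbb E\|y_T\|^2\le C\alpha nq^{1-3\varepsilon}$. Markov's inequality completes the proof. ∎

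### 4.3. Proof of Theorem 1

Let $\theta^\sharp=M_n(\theta)$ for EM and $\theta^\sharp=\theta$ for first-order EM. Rearranging the update gives the exact identity
$$M_n(\theta)=G(\theta)+n^{-1}W\big(X_T^T\psi(\theta)+X_H^Tf(\theta)\big),\tag{4.5}$$
where
$$\psi_i(\theta)=m_i(\langle x_i,\theta\rangle)-\langle x_i,\theta^\sharp\rangle,\qquad f_j(\theta)=(m_j-\widetilde m_j)(\langle x_j,\theta\rangle).$$

Let $k\le1/q$ or $k=\infty$, and write $\theta-\bar\theta^k=\Lambda+E$ in any way. Always $|f_j|\le2|y_j|$. If $f_j\ne0$, then (4.1) gives $|\langle x_j,\theta-\theta^*\rangle|\ge3\varepsilon|y_j|/4$. In that case either $j\in U_k$, or one of $|\langle x_j,\Lambda\rangle|$ and $|\langle x_j,E\rangle|$ is at least $\varepsilon|y_j|/4\ge1$. With $\Gamma(z)^2=\sum_j\min(z_j^2,z_j^4)$, we obtain
$$\|f(\theta)\|\le2q\sqrt n+C\,\Gamma(X_B\Lambda)+C\|X_H\|\|E\|.\tag{4.6}$$
Lemma 2(d) gives
$$\|\psi(\theta)\|\le2\sqrt{np}+\|X_T\|\big(\|\theta-\bar\theta^k\|+\|M_n(\theta)-\bar\theta^{k+1}\|\big).\tag{4.7}$$
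Take $\Lambda=0$, insert both bounds in (4.5), and use (4.3) to absorb the small terms. For $\theta\in\mathbb B(r)$ this yields
$$\|M_n(\theta)-\bar\theta^{k+1}\|\le\kappa\|\theta-\bar\theta^k\|+C\sqrt p.\tag{4.8}$$

By Lemma 1(a,b), $M_n-M=o(1)$ uniformly on $\mathbb B(R)$. By (2.1), every trajectory from $\mathbb B(R)$ therefore enters $\mathbb B(r/4)$ within a bounded number of steps. From then on, (4.8) with $k=\infty$ keeps it within $r/2$ of $\bar\theta^\infty$ and gives $\|\theta^t-\bar\theta^\infty\|\le C\kappa^t+C\sqrt p$.

The MLE is a fixed point in $\mathbb B(r)$, so (4.8) also gives $\|\widehat\theta-\bar\theta^\infty\|\le C\sqrt p$. Since $C\sqrt p\le\delta_*^{1-5\varepsilon}$, the theorem follows. ∎

### 4.4. Reduction to scalar recursions

For $k\le\infty$ let $A_k=DG(\bar\theta^k)$. For $l\le k<\infty$ define
$$Q_{k,l}=A_k\cdots A_{l+1}W,\qquad K_{k,l}=\frac{\operatorname{tr}Q_{k,l}}n,\qquad K_j=\frac{\operatorname{tr}(A_\infty^jW)}n,\qquad\tau=\sum_{j\ge0}K_j,$$
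with $Q_{k,k}=W$. Note that $\|Q_{k,l}\|\le2\kappa_1^{k-l}$, so $\sum_l|K_{k,l}|\le C/\alpha$.

**Lemma 3.** *It is likely that $0\le K_{j+1}\le K_j$ for all $j$. Moreover $\tau=(1+o(1))/(J\alpha)$ and, uniformly in $k$,*
$$\frac1\tau\sum_{j>k}K_j=(1-J)^{k+1}+o(1)\kappa^k,\qquad\alpha\sum_{l\le k}|K_{k,l}-K_{k-l}|=o(1)\kappa^k.$$

*Proof.* The matrix $\widetilde A=W^{-1/2}A_\infty W^{1/2}$ is symmetric and positive semidefinite. For EM it equals $W^{1/2}N_BW^{1/2}$. For first-order EM it equals $I-\Sigma_B+N_B$, which dominates $I-\mathcal I-o(1)I\succ0$. Its eigenvalues are at most $\kappa_1$, and $nK_j=\operatorname{tr}(W^{1/2}\widetilde A^jW^{1/2})$. This gives the monotonicity.

Let $\|\cdot\|_1$ be the trace norm. Lemma 1(c), (4.3) and the first part of Lemma 1(d) give $\|A_\infty-(1-J)I\|_1=o(d)$. By telescoping,
$$|\alpha K_j-(1-J)^j|\le\min\{o(1),C\kappa_1^j\}.$$
The claims about $\tau$ and the tail sums follow.

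By (4.2), Cauchy–Schwarz and the likely bound $\sum_jy_j^6\le Cn$,
$$\|A_k-A_\infty\|_1\le\frac{Cd}n\sum_j(1+|y_j|^3)|\langle x_j,\Delta_k\rangle|\le Cd\,\kappa_1^k\alpha^{-1/2}.$$
Telescoping again gives $\alpha|K_{k,l}-K_{k-l}|\le C\kappa_1^k\alpha^{-1/2}$. Summing over $l$ proves the last claim. ∎

The next lemma says that the observations in $T$ hardly interact with each other. The squared error is of order $np^2$, up to powers of $\alpha$, whereas about $nq$ observations are of interest.

**Lemma 4.** *The following are likely.*

*(a) If $\theta^0=\theta^*$, then for all $k<1/q$,*
$$X_T\theta^{k+1}=X_T\bar\theta^{k+1}+\sum_{l\le k}K_{k,l}\,\psi(\theta^l)+e^{k+1},\qquad\|e^{k+1}\|\le C\sqrt n\,\alpha^2p.$$

*(b) If $\theta\in\mathbb B(r)$ and $\rho:=\|M_n(\theta)-\theta\|\le\sqrt p$, then for $i\in T$,*
$$\langle x_i,\theta\rangle=\langle x_i,\bar\theta^\infty\rangle+\tau\big(m_i(\langle x_i,\theta\rangle)-\langle x_i,\theta\rangle\big)+e_i,\qquad\|e\|\le C\sqrt n\,(\alpha^2p+\rho).$$

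*Proof.* Let $h=\lceil np\rceil\ge|T|$ and $Q_\infty=(I-A_\infty)^{-1}W$, so that $\operatorname{tr}Q_\infty=n\tau$. Condition on $\mathcal G$. For a fixed matrix $Q$, with probability at least $1-4e^{-h}$,
$$\|X_TQX_T^T-(\operatorname{tr}Q)I\|\le C\|Q\|\sqrt{nh},\qquad\max_{S\subseteq B,\,|S|=h}\|X_SQX_T^T\|\le C\|Q\|\sqrt{nh\alpha}.\tag{4.9}$$
For the first bound, apply (F2) to $w^TX_TQX_T^Tw'$, with $w,w'$ ranging over a $1/4$-net of the unit sphere. This quadratic form has Frobenius norm at most $\sqrt d\|Q\|$ and operator norm $\|Q\|$. For the second, apply (F1) to $X_SQ$, which has rank at most $h$ and norm at most $2\sqrt n\|Q\|$. There are at most $e^{Ch\alpha}$ sets $S$. Since $h\ge1/q$, it is likely that (4.9) holds for $Q_\infty$ and all $Q_{k,l}$ with $k<1/q$.

(a) By (4.8) and (4.7), $\|\theta^k-\bar\theta^k\|\le C\sqrt p$ and $\|\psi(\theta^k)\|\le C\sqrt{np}$. Define $\Lambda^0=0$ and
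$$\Lambda^{k+1}=A_k\Lambda^k+\frac1nWX_T^T\psi(\theta^k)=\frac1n\sum_{l\le k}Q_{k,l}X_T^T\psi(\theta^l),\qquad E^k=\theta^k-\bar\theta^k-\Lambda^k.$$
Then $\|\Lambda^k\|\le C\sqrt p$, so $z=X_B\Lambda^k$ has norm at most $C\sqrt{np}$. By (4.9), its $h$ largest coordinates have Euclidean norm at most $Cp\sqrt{n\alpha}$. Every other coordinate is therefore at most $C\sqrt{p\alpha}$ in absolute value. Consequently $\Gamma(z)\le Cp\sqrt{n\alpha}$.

By (4.2), the first-order Taylor remainder of $\widetilde m_j$ over an increment $z_j$ is at most $C\alpha^{3/2}\min(|z_j|,z_j^2)$. Hence
$$\|G(\bar\theta^k+\Lambda^k)-G(\bar\theta^k)-A_k\Lambda^k\|\le Cn^{-1/2}\alpha^{3/2}\Gamma(z)\le C\alpha^2p.$$
Also $\|G(\theta^k)-G(\bar\theta^k+\Lambda^k)\|\le\kappa_1\|E^k\|$. Combining these with (4.5), (4.6) and (4.3) gives
$$\|E^{k+1}\|\le\kappa\|E^k\|+C\alpha^2p.$$
Thus $\|E^k\|\le C\alpha^2p$. Finally,
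$$e^{k+1}=X_TE^{k+1}+\frac1n\sum_{l\le k}\big(X_TQ_{k,l}X_T^T-(\operatorname{tr}Q_{k,l})I\big)\psi(\theta^l),$$
and (4.9) bounds the second term by $Cp\sqrt n$.

(b) Here (4.8) and (4.7) give $\|\theta-\bar\theta^\infty\|\le C\sqrt p$ and $\|\psi(\theta)\|\le C\sqrt{np}$. Put $\Lambda=n^{-1}Q_\infty X_T^T\psi(\theta)$ and $E=\theta-\bar\theta^\infty-\Lambda$. Then $\Lambda=A_\infty\Lambda+n^{-1}WX_T^T\psi(\theta)$, and the estimates in (a) give
$$\|E\|\le\kappa\|E\|+C\alpha^2p+\rho.$$
Multiply $\theta=\bar\theta^\infty+\Lambda+E$ by $X_T$ and apply (4.9). Replacing $\theta^\sharp$ by $\theta$ in $\psi$ costs at most $\tau\|X_T\|\rho$. ∎

### 4.5. Proof of Theorem 2

Fix $1\le t\le q^{-1/8}$, and put
$$\zeta=\frac\varepsilon{25t^2},\qquad\lambda=\frac{1-\kappa}2,\qquad V=\sqrt{(1+\varepsilon)J\alpha}.$$
Consider an index $i$ with $v_i\in[V,V+1]$ and $0<a_i\le3/V$. It belongs to $T$. Write $y=y_i$, and define
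$$u^k=y\langle x_i,\theta^k\rangle,\qquad b=y\langle x_i,\bar\theta^\infty\rangle,\qquad F(u)=\tau y^2\tanh u-(1+\tau)u.$$
By Lemma 3, $\tau y^2=1+\varepsilon+o(1)$. The maximum of $F$ on $[0,\infty)$ is attained at the point $u_c$ with $\cosh^2u_c=\tau y^2/(1+\tau)$. It satisfies $\sqrt\varepsilon/2\le u_c\le1$, and since $|F''|\le2$,
$$F(u)\ge F(u_c)-(u-u_c)^2.\tag{4.10}$$
Call such an index *slow* if
$$u^0\in[2,3],\qquad b+F(u_c)\in[-3\zeta,-2\zeta],\qquad y|\langle x_i,\omega_k\rangle|\le\tfrac12\lambda^2\kappa^k\ \text{ for all }k.\tag{4.11}$$

*Step 1: there are many slow indices.* It is likely that at least $nq^{1+3\varepsilon/2}$ indices have $v_i\in[V,V+1]$. Given $\mathcal G$, these indices are slow independently of each other.

The first condition in (4.11) reads $a_i(v_i+a_i)\in[2,3]$. Together with $0<a_i\le3/V$, it has probability at least $c/\sqrt\alpha$. Given such an $a_i$, the function $F$ is determined. By Lemma 2(b), $b$ is then Gaussian with bounded mean and variance $1+\varepsilon+o(1)$. So the second condition has conditional probability at least $c\zeta$.

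The values of $a_i$ and $b$ fix the projection of $x_i$ on a plane, and this projection has bounded norm under the first two conditions. Given the projection, $\sum_k\kappa^{-k}y|\langle x_i,\omega_k\rangle|$ has expectation $o(1)$ by Lemma 2(b). The third condition therefore has conditional probability at least $1/2$.

By the Chernoff bound, it is likely that, simultaneously for all $t\le q^{-1/8}$, the number of slow indices is at least
$$n_t:=nq^{1+2\varepsilon}/t^2.$$
The union bound is valid because $n_t\ge q^{-1/2}$.

*Step 2: slow indices keep their labels until time $t$.* Let $i$ be slow, and suppose that $y|e_i^k|\le\zeta$ for $1\le k\le t$. We claim that $u^t\ge u_c/2$.

Let $\iota=1$ for EM and $\iota=0$ for first-order EM. For $k<t$, Lemma 4(a) reads
$$u^{k+1}=b+(1-J)^{k+1}(u^0-b)+y\langle x_i,\omega_{k+1}\rangle+\sum_{l=0}^kK_{k,l}\big(y^2\tanh u^l-u^{l+\iota}\big)+ye_i^{k+1}.$$
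Since $\sum_l|K_{k,l}|\le C/\alpha$, this implies $\max_{k\le t}|u^k|\le C_1$ for a constant $C_1\ge2$.

Extend the sequence by $u^l=u^0$ for $l<0$. Use Lemma 3 to replace $K_{k,l}$ by $K_{k-l}$ and to insert the terms with $l<0$. This gives
$$u^{k+1}=b+\sum_{j\ge0}K_j\big(y^2\tanh u^{k-j}-u^{k-j+\iota}\big)+r_k,\tag{4.12}$$
where
$$r_k=-(1-J)^{k+1}\big(b+F(u^0)\big)+y\langle x_i,\omega_{k+1}\rangle+o(1)\kappa^k+ye_i^{k+1}.$$
Since $b+F(u^0)\le b+F(u_c)<0$, we have $r_k\ge-\lambda^2\kappa^k-\zeta$.

The recursion (4.12) preserves order. To see this, move the term $-\iota K_0u^{k+1}$ to the left. The right side then depends on $u=u^{k-j}$ through $K_jy^2\tanh u-K_{j+\iota}u$. This is nondecreasing on $[-C_1,C_1]$, because $0\le K_{j+\iota}\le K_j$ and $y^2\operatorname{sech}^2C_1\ge1$ for large $\alpha$.

We compare $u$ with the nonincreasing sequence
$$w^k=u_c+\lambda\kappa^k-5\zeta k\quad(0\le k\le t),\qquad w^k=w^0\quad(k<0).$$
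It takes values in $[u_c/2,2]$, so $w^k\le u^k$ for $k\le0$. Evaluated at $w$, the right side of (4.12) equals
$$b+\sum_j\frac{K_j}\tau\big(w^{k-j}+F(w^{k-j})\big)+\sum_jK_j\big(w^{k-j}-w^{k-j+\iota}\big)+r_k.$$
The second sum is nonnegative. For the first, use (4.10), the inequality $w^{k-j}\ge w^k$, and the fact that $s-s^2$ increases for $s\le1/2$. The whole expression is at least
$$w^k-(w^k-u_c)^2-\lambda^2\kappa^k-4\zeta\ \ge\ w^k-2\lambda^2\kappa^k-5\zeta\ =\ w^{k+1}.$$
Here we used $(w^k-u_c)^2\le\lambda^2\kappa^k+25\zeta^2t^2\le\lambda^2\kappa^k+\zeta$. By induction, $u^k\ge w^k$ for $k\le t$, which proves the claim.

*Step 3: approximate fixed points reverse these labels.* Let $\theta\in\mathbb B(r)$ satisfy
$$\|M_n(\theta)-\theta\|\le q^{1/2+2\varepsilon}/t^3.\tag{4.13}$$
For a slow index, put $u=y\langle x_i,\theta\rangle$. Lemma 4(b) says that $b+F(u)+ye_i=0$. But $b+F(u)\le-2\zeta$ for every $u\ge0$. Hence $y|e_i|\le\zeta$ forces $u<0$.

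*Step 4: conclusion.* By Lemma 4, the number of slow indices that violate an error condition in Step 2 or Step 3 is at most
$$\frac{C\alpha n}{\zeta^2}\Big(t\alpha^4p^2+\frac{q^{1+4\varepsilon}}{t^6}\Big)\le Cn_t\big(\alpha^5t^7q^{1-10\varepsilon}+\alpha q^{2\varepsilon}\big)\le\frac{n_t}2.$$
The last inequality uses $t^7\le q^{-7/8}$ and $\varepsilon\le1/100$. Each remaining slow index has $\langle x_i,\theta^t-\theta\rangle\ge c/\sqrt\alpha$. Since $\|X\|^2\le2n$,
$$\|\theta^t-\theta\|^2\ge\frac{c\,n_t}{n\alpha}\ge\frac{q^{1+4\varepsilon}}{t^2}.$$

This applies to every fixed point in $\mathbb B(r)$. The other fixed points are at distance at least $r/2$, because $\theta^t\in\mathbb B(C\alpha^{-1/2})$. The same bound shows that $\theta=\theta^t$ cannot satisfy (4.13). As $q^{1/2+2\varepsilon}=\delta_*^{1+4\varepsilon}$, both assertions follow. ∎

### 4.6. Proof of Corollary 1

By Theorem 1, $\|\theta^t-\widehat\theta\|\le2\delta_*^{1-s/8}$ for $t\ge C\alpha$. This gives the first bound. By Theorem 2, every step with $1\le t\le\delta_*^{-s/4}$ has length at least $\delta_*^{1+7s/8}$, which gives the lower bound.

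For the last bound, note that $\nabla^2\ell_n\succeq-\widehat\Sigma$ and $\widehat\Sigma=I+o(1)$. Therefore
$$\ell_n(\theta^{t+1})-\ell_n(\theta^t)\ge\tfrac14\|\theta^{t+1}-\theta^t\|^2,\qquad\ell_n(\widehat\theta)-\ell_n(\theta^t)\le\|\theta^t-\widehat\theta\|^2.$$
After time $C\alpha$, at most $16\delta_*^{-9s/4}$ steps can thus be longer than $\delta_*^{1+s}$. ∎

### 4.7. Proof of Theorem 3

We reward randomly chosen labels for selected observations. The rewarded maximizer turns out to be a local maximum of $\ell_n$, and the reward it collects is too large to be obtained from a small set of label patterns.

Take $L$ and $r$ from Lemma 1 with $\gamma=\varepsilon J/10$. With $V$ as above, let
$$S=\{i:y_i\in[V,V+1],\ |a_i|\le\eta\sqrt V\},\qquad k=|S|.$$
By Gaussian tail estimates and the Chernoff bound, it is likely that $nq^{1+2\varepsilon}\le k\le2nq$. Relabel $S$ as $\{1,\dots,k\}$.

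Choose $u_0>0$ with $(1+\varepsilon)\operatorname{sech}^2(2u_0)=1+3\varepsilon/4$, and put $\mu=\min\{\varepsilon u_0^2/20,\log\cosh u_0\}$. Let $\sigma_1,\dots,\sigma_k$ be uniform signs, independent of each other and of the data. Write $s_\pm=\max(\pm s,0)$, and define
$$\chi_i(s)=\big(\mu-\log\cosh(y_i(\sigma_is)_-)\big)_+-\frac\mu2,\qquad\Phi_j=\max_{\theta\in\mathbb B(r)}\Big\{n\ell_n(\theta)+\sum_{i\le j}\chi_i(\langle x_i,\theta\rangle)\Big\}.$$
Thus $|\chi_i|\le\mu/2$, and $\chi_i(s)=\frac\mu2\sigma_i\operatorname{sign}(s)$ when $y_i|s|\ge u_0$.

In Steps 1 and 2 we condition on $S$, on $y_S$ and on the observations outside $S$. The vectors $x_1,\dots,x_k$ are then independent, and each $\Pi x_i$ is still standard Gaussian on the range of $\Pi$. The density of $x_i$ relative to $\mathcal N(0,I)$ is proportional to $e^{-(y_i-a_i)^2/2}$ on $\{|a_i|\le\eta\sqrt V\}$. It is therefore at least $e^{-CV^{3/2}}$ on that set.

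*Step 1: the expected reward.* Fix $j$ and write $y=y_j$. Let $\Psi$ be the objective defining $\Phi_{j-1}$ with observation $j$ omitted, and let $\theta^\circ$ maximize it. Define
$$P_\pm(x)=\max_{\theta\in\mathbb B(r)}\Big\{\Psi(\theta)+\log\cosh(y\langle x,\theta\rangle_\pm)-\tfrac12\langle x,\theta\rangle^2\Big\},\qquad D=P_+-P_-.$$
At $x=x_j$ we have $\Phi_{j-1}=\max(P_+,P_-)$ and $\Phi_j=\max(P_{\sigma_j}+\mu,P_{-\sigma_j})-\mu/2$. Averaging over $\sigma_j$ gives
$$\mathbb E_{\sigma_j}(\Phi_j-\Phi_{j-1})=\tfrac12\big(\mu-|D(x_j)|\big)_+.$$

The function $D$ is continuous and odd. Apply (F3) to $\{D\ge0\}$ and $\{D\le0\}$. For $h\le1$, it follows that the points within distance $h$ of $\{D=0\}$ have Gaussian measure at least $\mathbb P(|Z|\le h)\ge h/2$.

Comparison with $\theta^\circ$ shows that a maximizer in $P_\pm(x)$ satisfies $|\langle x,\theta\rangle|\le2y+|\langle x,\theta^\circ\rangle|$. Hence
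$$|D(x)-D(x')|\le C_2V\|x-x'\|\quad\text{whenever }|\langle x,\theta^\circ\rangle|\le2\eta\sqrt V\text{ and }\|x-x'\|\le1.$$
Take $h=\mu/(2C_2V)$. The restrictions $|\langle x,\theta^\circ\rangle|\le2\eta\sqrt V$ and $|\langle x,\theta^*\rangle|\le\eta\sqrt V$ exclude Gaussian measure at most $4e^{-V/2}\le h/4$. The density bound now gives $\mathbb P(|D(x_j)|\le\mu/2)\ge4\omega$, where $\omega=e^{-C_3V^{3/2}}=e^{-o(\alpha)}$. Summing over $j$,
$$\mathbb E(\Phi_k-\Phi_0)\ge\mu\omega k.$$

*Step 2: concentration.* Delete all terms involving observation $i$ from the objective of $\Phi_0$ or $\Phi_k$, and let $\theta^\circ$ maximize what remains. The maximum changes by at most $\frac12y_i^2+\frac12\langle x_i,\theta^\circ\rangle^2+\mu$, which has second moment at most $CV^4$. By (F4), both variances are at most $CkV^4$. Since $k\ge q^{-1/2}$, Chebyshev's inequality makes it likely that
$$\Phi_k-\Phi_0\ge\mu\omega k/2.\tag{4.14}$$

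*Step 3: the rewarded maximizer is a local maximum of $\ell_n$.* Let $\theta$ attain $\Phi_k$. The total reward is $o(n)$, so Lemma 1(b) with a small tolerance places $\theta$ in $\mathbb B(r/2)$. We claim that $y_i|\langle x_i,\theta\rangle|>u_0$ for all $i\in S$.

Since $k=o(d)$, (F1) provides for each $i\in S$ a vector $w\perp\theta^*$ with
$$\langle x_j,w\rangle=\mathbf 1\{j=i\}\quad(j\in S),\qquad\|w\|^2\le(1+o(1))/d.$$
By Lemma 1(a,c), for all $\theta'\in\mathbb B(r)$,
$$n\,w^T\nabla^2\ell_n(\theta')w\ge m_i'(\langle x_i,\theta'\rangle)-n(J+2\gamma)\|w\|^2\ge m_i'(\langle x_i,\theta'\rangle)-(1+\varepsilon/2)J\alpha.$$
Suppose that $y_i|\langle x_i,\theta\rangle|\le u_0$. The points $\theta\pm(u_0/y_i)w$ lie in $\mathbb B(r)$, and the second difference of $n\ell_n$ across them is at least
$$u_0^2\Big(\operatorname{sech}^2(2u_0)-\frac{1+\varepsilon/2}{1+\varepsilon}\Big)\ge\frac{\varepsilon u_0^2}8>2\mu.$$
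Only the $i$th reward varies along this segment, and its second difference is at least $-2\mu$. This contradicts maximality and proves the claim. The rewards are therefore constant near $\theta$, so $\theta$ is a local maximum of $\ell_n$.

*Step 4: counting.* Consider the local maxima of $\ell_n$ in $\mathbb B(r)$ with $y_i|\langle x_i,\theta\rangle|>u_0$ for all $i\in S$. Let $\mathcal P\subseteq\{\pm1\}^k$ be the set of their sign patterns $(\operatorname{sign}\langle x_i,\theta\rangle)_{i\in S}$. This set does not depend on $\sigma$.

Step 3 and (4.14) make it likely that $\max_{\pi\in\mathcal P}\langle\sigma,\pi\rangle\ge\omega k$. Given the data, Hoeffding's inequality bounds the probability of this event by $|\mathcal P|e^{-\omega^2k/2}$. It is therefore likely that $|\mathcal P|\ge e^{\omega^2k/4}$.

A Hamming ball of radius $\omega^3k$ contains at most $\exp(\omega^3k\log(e/\omega^3))\le e^{\omega^2k/8}$ patterns. So at least $e^{\omega^2k/8}\ge\exp(nq^{1+3\varepsilon})$ patterns in $\mathcal P$ differ from that of $\widehat\theta$ in more than $\omega^3k$ places, where zeros are given either sign. Each corresponding maximum satisfies
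$$2n\|\theta-\widehat\theta\|^2\ge\|X_S(\theta-\widehat\theta)\|^2\ge\omega^3k\,u_0^2/(V+1)^2.$$
Hence $\|\theta-\widehat\theta\|\ge\delta_*^{1+3\varepsilon}$. ∎

## 5. Discussion

The statistical guarantees of [1] are unaffected by these results, because $\delta_*$ is much smaller than $\sqrt{d/n}$. What cannot be added to them, under population contraction and $n\ge c_1d$ alone, is a uniform geometric rate for the optimization error or convergence to the MLE from every point of the basin. The cause is that the weights $m_i'$ are unbounded. The corresponding weights in the symmetric Gaussian mixture are bounded, so this mechanism is absent there at large $n/d$.

Our bounds identify the exponent $J/4$ in $\delta_*$, but several questions remain open. We have not shown that the powers of $t$ in Theorem 2 are optimal, and we give no upper bound on the number of local maxima. Theorem 2 also concerns the initialization $\theta^*$ and a finite time window. At a fixed ratio $n/d$, it leaves open a dimension-free geometric bound whose constants deteriorate exponentially in that ratio. Deciding this requires control of the interactions that Lemma 4 treats as errors.

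## Appendix: Proof of Lemma 1

Let $g_j=a_j/\eta$. Choose $L$ so that $\mathbb E[y_1^2(1+g_1^2);\,|y_1|>L]$ is sufficiently small in terms of $\gamma$ and $\eta$. By Chebyshev's inequality, it is likely that the empirical version is comparably small.

(a) Apply (F1) to $X$, and to each $X_S$ with $s^2=2d+2|S|\log(en/|S|)$. The union bound over $S$ costs at most $ne^{-d}$.

(d) Let $D$ be diagonal with entries $y_j\mathbf 1\{L<|y_j|\le b\}$. Then $\|DX\|\le\|Dg\|+\|DX\Pi\|$, and $X\Pi$ is independent of $(D,g)$. By the choice of $L$, $\|Dg\|+\|D\|_F\le\gamma\sqrt n$. Apply (F1) with $s=\gamma\sqrt d$.

(b) In $n^{-1}\sum_jm_j(\langle x_j,\theta\rangle)x_j$, the terms with $|y_j|>L$ contribute at most $n^{-1}\|X\|(\sum_{|y_j|>L}y_j^2)^{1/2}$. This is small, and so is its population counterpart.

The remaining sum and its mean are $2L^2$-Lipschitz in $\theta$. For fixed $\theta$, its inner product with a unit vector is an average of sub-Gaussian variables, so a deviation of fixed size has probability at most $2e^{-cn}$. Nets of cardinality $C^d$ give uniform convergence once $\alpha_0$ is large. Part (a) handles the term $\widehat\Sigma\theta$. Integrating from $\ell_n(0)=\ell(0)=0$ gives the bound on function values.

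Since $n\ell_n(\theta)\le\|y\|\|X\theta\|-\frac12\|X\theta\|^2$, it is likely that every global maximizer has norm at most $4(1+\eta)$. By identifiability, $\ell$ is maximized only at $\pm\theta^*$. As $\ell$ is a fixed continuous function of two coordinates, uniform convergence with a smaller tolerance gives $\|\widehat\theta-\theta^*\|\le\gamma$.

(c) At $\theta^*$ the weights are bounded by $L^2$. Bernstein's inequality, a net of the sphere and the choice of $L$ give the bound $\gamma/2$.

For $\theta\in\mathbb B(r)$, each weight changes by at most $L^2$, and the squared changes sum to at most $CL^6r^2n$. Changes smaller than $\gamma/8$ contribute at most $\gamma/4$. At most $CL^6r^2n/\gamma^2$ indices have larger changes. By (a), they contribute at most $\gamma/4$ if $r$ is small and $\alpha_0$ is large. ∎
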